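# The exact signal threshold for variable selection in Cox regression models with time-varying coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the time-varying coefficients of a Cox model can be while the relevant covariates are still recovered exactly. The $p$ covariates are bounded predictable processes with covariance matrices bounded below. The usual positivity conditions hold, and the sup norms of the coefficients and of their second derivatives have sums below a known bound. Existing results need each nonzero coefficient to exceed the estimation rate $n^{-2/5}$ in $L_2$ norm. For $\log p/\log\log n\to\infty$, we obtain the sparsity and the oracle property once these norms exceed
$$\Big(\frac{18\sqrt3}{5\pi}\Big)^{2/9}R^{1/9}\Big(\frac{\sigma^4\log p}{n^2}\Big)^{2/9}$$
by any fixed factor greater than one. Here $R$ bounds the total roughness and $\sigma$ is an explicit noise level; neither has to be known. A known bound $\bar s$ on the number of relevant covariates must satisfy $\bar s^{24}\log^{35}(np)\le n^{7-\delta_0}$ for some $\delta_0>0$. This restriction is unnecessary under two further design conditions when $\log(np)\le n^{1/11}$. A lower bound shows that neither the rate nor the constant can be improved in the minimax sense.

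*Keywords:* Cox regression model, high-dimensional data, exact selection, oracle estimator, minimax constant, Schoenfeld residuals

## 1. Introduction

Covariate effects in survival studies often change during follow-up, and the Cox model with time-varying coefficients describes such changes. With many covariates, the first task is to find the $s$ coefficient functions, out of $p$, that are not identically zero. We ask how large these functions must be for this to be possible from $n$ subjects.

Penalized estimators for high-dimensional Cox models with constant coefficients are studied in Bradic et al. [2] and Huang et al. [9]. Selection procedures for varying coefficients are proposed in Yan and Huang [19], Lian et al. [14] and Xiao et al. [18]. Our starting point is Honda and Härdle [6], who proved the sparsity and the oracle property of a group SCAD-type estimator for twice differentiable coefficients. With about $n^{1/5}$ basis functions, they need $p=o(n^{3/10})$ and nonzero coefficients with $L_2$ norms much larger than $p^{1/2}n^{-2/5}$. Honda and Yabe [7] allow $p\gg n$. For bounded $s$ and polynomially growing $p$, their thresholded group Lasso selects correctly when the norms are much larger than $n^{-2/5}(\log n)^{1/2}$. To our knowledge, all selection results for this model require signals above the estimation error, and no matching lower bound is available.

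We show that the threshold has the smaller order $n^{-4/9}(\log p)^{2/9}$, and we find its constant. Our model assumptions are those of [6], without their upper bound on the eigenvalues. We need no irrepresentable condition, no sparsity of the inverse information matrix and no regularity of the covariate paths. Our dimension condition, stated in the abstract, holds throughout the range of Theorem 3 of [6]. For bounded $s$ it allows $\log p=n^b$ for any $b<1/5$. The estimator is a new one: it selects by testing and then refits.

Sharp selection boundaries are known for Gaussian white noise; see Ingster and Stepanova [10] and Butucea and Stepanova [3]. They build on Ermakov's minimax test [4], and our spectral weights and least favorable amplitudes come from that theory; see also [11]. Our pseudo-observations are a version of the scaled Schoenfeld residuals of Grambsch and Therneau [5]. We replace the inverse covariance matrix in those residuals by a balancing program of the kind used by Javanmard and Montanari [12] and Athey et al. [1]. Debiasing for constant Cox coefficients is treated in [20].

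The new step is a reduction of the high-dimensional Cox model to $p$ testing problems that loses nothing in the constant. It uses two observations. First, although few failures occur near a given time, the whole risk set is available there for balancing. Second, the remaining bias depends on the past noise, but this dependence is harmless if we only multiply statistics computed from disjoint groups of subjects.

Section 2 gives the assumptions and the estimator, and section 3 the theorems. The theorems are derived in section 4 from two lemmas and two propositions, which are proved in section 5.

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual vector norms, and $\|\cdot\|_F$ for the Frobenius norm. The $L_2$ and sup norms on $[0,1]$ are $\|\cdot\|$ and $\|\cdot\|_\infty$. Positive constants $c,C$ may change between occurrences. They, and all $o(1)$ terms, are uniform in the covariate index. We write $a_n\prec b_n$ if $a_n/b_n=O(n^{-c})$ for some $c>0$.

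## 2. Assumptions and estimators

Follow-up takes place on $[0,1]$. Subject $i$ has an observed time $Y_i$, a failure indicator $\delta_i$ and a covariate process $X_i(t)\in\mathbb R^p$. Put $N_i(t)=\delta_i\mathbf I(Y_i\le t)$ and $Z_i(t)=\mathbf I(Y_i\ge t)$. The coefficient vector is $g=(g_1,\dots,g_p)^\top$, and $S=\{j:g_j\not\equiv0\}$ has $s$ elements. The model may depend on $n$.

**Assumption A:** The subjects, together with their filtrations, are i.i.d. The processes $Z_i$ and $X_i$ are predictable, and $M_i=N_i-\Lambda_i$ is a martingale, where
$$d\Lambda_i(t)=Z_i(t)\lambda_0(t)\exp\{g(t)^\top X_i(t)\}\,dt .$$

**Assumption X:** For all $t$, $|X(t)|_\infty\le C$ and $\lambda_{\min}(\Sigma(t))\ge c$, where $\Sigma(t)=\operatorname{Var}X(t)$.

**Assumption M:** For all $t$, $\mathsf E\{Z(t)\mid X(t)\}\ge c$ and $c\le\lambda_0(t)\le C$.

**Assumption G:** For a known constant $C_g$, $g$ belongs to
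$$\mathbf G=\Big\{h:\ \text{each }h_j'\text{ is Lipschitz},\ \sum_j\|h_j\|_\infty\le C_g,\ \sum_j\|h_j''\|_\infty\le C_g\Big\}.$$

We next define the noise level. The density of observed failures is $f(t)=\lambda_0(t)\mathsf E\{Z(t)e^{g(t)^\top X(t)}\}$. The covariates of a subject failing at $t$ have the law
$$\mathsf E_t\,h(X)=\frac{\mathsf E\{Z(t)e^{g(t)^\top X(t)}h(X(t))\}}{\mathsf E\{Z(t)e^{g(t)^\top X(t)}\}} .$$
Let $\bar x(t)$ and $V(t)$ be its mean and covariance matrix, and put $v_j(t)=(V(t)^{-1})_{jj}$. The density of this law with respect to the law of $X(t)$ lies between two positive constants. Hence $v_j$, like $f$, takes values in $[c,C]$.

Divide $[0,1]$ into $B=\lceil n^{1/4}\rceil$ equal intervals $I_b$, and set
$$F_b=\int_{I_b}f,\qquad \sigma_{jb}^2=\frac{1}{BF_b^2}\int_{I_b}v_jf,\qquad \sigma_j^4=\frac1B\sum_{b=1}^B\sigma_{jb}^4 .$$
All $\sigma_{jb}$ lie in $[c,C]$. If $v_j$ and $f$ are equicontinuous, which we do not require, then $\sigma_j^4=\int_0^1(v_j/f)^2+o(1)$.

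We use the abbreviations
$$L=\log(np),\qquad \ell=\log(p\log^2n),\qquad \alpha_n=(\ell/n^2)^{2/9}.$$

**Assumption S:** We have $s\le\bar s$ for a known $\bar s\ge1$, and one of the following is known to hold.

(i) $\bar s^{24}L^{35}\le n^{7-\delta_0}$ for a constant $\delta_0>0$.

(ii) $\bar s=\alpha_n^{-1}\log n$ and $L\le n^{1/11}$. In addition, $\lambda_{\max}(\Sigma(t))\le C$ and $|V(t)^{-1}\{X(t)-\bar x(t)\}|_\infty\le C$ for all $t$.

Fix $\gamma\in(0,1)$. Form $n_0=\lfloor n/(2\log n)\rfloor$ pairs of subjects, called the pilot sample. From the other subjects form $H=\lfloor\log n\rfloor$ disjoint groups of size $m=\lfloor(n-2n_0)/H\rfloor$, so that $mH/n\to1$. Put
$$x_n=(\bar s^2L/n)^{2/5},\qquad \lambda_n=x_n\log n/\bar s .$$
In case (i) take $A_n=n^{1/3}L^{-1/2}$ and $\mu_n=A_n^{-1}\log n$. In case (ii) take $A_n=\log n$ and $\mu_n=(L/m)^{1/2}\log n$.

*Step 1: pilot estimator.* If a member of pair $k$ fails while both are at risk, let $T_k^*$ be the failure time. Let $X_k^*$ be the covariate vector of the failing member minus that of the other member at $T_k^*$. For the remaining pairs put $X_k^*=0$ and $T_k^*=0$. Let $\tilde g$ minimize
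$$\frac1{n_0}\sum_{k=1}^{n_0}\log\big[1+\exp\{-h(T_k^*)^\top X_k^*\}\big]+\lambda_n\sum_{j=1}^p\|h_j\| \tag{1}$$
over the compact convex set $\mathbf G$. Let $\hat F_b$ be the fraction of pilot subjects observed to fail in $I_b$. If some $\hat F_b$ vanishes, select no covariate.

*Step 2: residuals.* This step is performed within each group separately. Let $w_i(t)$ be proportional to $Z_i(t)\exp\{\tilde g(t)^\top X_i(t)\}$, with sum one over the group. Let $\iota_j$ be the $j$th unit vector. On the risk set, let $(\psi_{ij}(t))_i$ minimize $\sum_iw_i\psi_i^2$ subject to
$$\sum_iw_i\psi_i=0,\qquad\Big|\sum_iw_i\psi_iX_i(t)-\iota_j\Big|_\infty\le\mu_n,\qquad\max_i|\psi_i|\le A_n . \tag{2}$$
Put $\psi_{ij}(t)=0$ outside the risk set or if (2) is infeasible. The minimizer is unique, so $\xi_{ij}(t)=\tilde g_j(t)+\psi_{ij}(t)$ is predictable. It has to be computed only at failure times.

With $c_b=(B^{1/2}m\hat F_b)^{-1}$, define for group $a$
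$$\zeta_{ab}=c_b\sum_i\int_{I_b}\xi_{ij}\,dN_i,\qquad \hat\tau_{ab}=c_b^2\sum_i\int_{I_b}\xi_{ij}^2\,dN_i ,$$
and let $\zeta_a=(\zeta_{ab})_b\in\mathbb R^B$. The index $j$ is suppressed here and in similar notation below.

*Step 3: selection.* Define the $(B-2)\times B$ matrix $D$ by $(D\theta)_b=B^2(\theta_b-2\theta_{b+1}+\theta_{b+2})$. Let
$$W=W_\kappa=(I-\kappa^{-4}D^\top D)_+,$$
where the positive part acts on the eigenvalues. The parameter $\kappa$ runs over the set $\mathcal K$ of integer powers of $1+\gamma$ in $[\alpha_n^{-1/2}\log^{-2}n,\ \alpha_n^{-1/2}\log n]$. Put
$$u_a=\binom H2^{-1}W\sum_{a'<a}\zeta_{a'},\qquad U_j(\kappa)=\sum_au_a^\top\zeta_a,\qquad Q_j(\kappa)=\sum_{a,b}u_{ab}^2\hat\tau_{ab}.$$
The selected set is
$$\hat S=\Big\{j:\ U_j(\kappa)>(1+\gamma)\sqrt{2\ell\,Q_j(\kappa)}+\frac{\alpha_n^2}{\log n}\ \text{ for some }\kappa\in\mathcal K\Big\}. \tag{3}$$

*Step 4: refitting.* Let $\hat g$ be the maximum partial likelihood estimator based on all subjects, the covariates in $\hat S$, and $K_n$ equispaced B-splines of fixed order at least two. Its other components are zero. The same computation with $S$ in place of $\hat S$ gives the oracle estimator of [6].

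## 3. Main theorems

Theorem 1 gives a condition for each coefficient separately. Theorem 2 gives a common threshold and the oracle property, and Theorem 3 is the matching lower bound. Define
$$\varepsilon(R,\sigma,u)=\Big(\frac{9\sqrt3}{5\pi}\Big)^{2/9}R^{1/9}\Big(\frac{\sigma^2u}{n}\Big)^{4/9}. \tag{4}$$

**Theorem 1.** *Let Assumptions A, X, M, G and S hold.*

(i) *Without any condition on the signal strength, $\mathsf P(\hat S\subset S)\to1$.*

(ii) *Put $R_j=\max(\|g_j''\|,\log^{-4}n)$. If numbers $z_j\ge0$ satisfy*
$$\|g_j\|\ge(1+\gamma)\,\varepsilon(R_j,\sigma_j,\sqrt{2\ell}+z_j),\qquad j\in S,$$
*then $\mathsf P(\hat S\ne S)\le\sum_{j\in S}e^{-z_j^2/2}+o(1)$.*

**Theorem 2.** *Let Assumptions A, X, M, G and S hold. Suppose that, for positive constants $R$ and $\sigma$,*
$$\sum_j\|g_j''\|\le R,\qquad\max_{j\in S}\sigma_j\le\sigma+o(1),\qquad\min_{j\in S}\|g_j\|\ge(1+\gamma)^2\varepsilon(R,\sigma,\sqrt{2\ell}). \tag{5}$$
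*Then, with probability tending to 1, $\hat S=S$ and $\hat g$ equals the oracle estimator.*

The first two conditions in (5) always hold for some $R$ and $\sigma$. If $\log p/\log\log n\to\infty$, then $\varepsilon(R,\sigma,\sqrt{2\ell})$ is asymptotically equal to
$$\varepsilon_n^*=\varepsilon(R,\sigma,\sqrt{2\log p}),$$
the quantity displayed in the abstract.

**Theorem 3.** *Let $p\to\infty$ and $\log p=o(n^{1/5})$. Fix $\gamma\in(0,1)$, $R>0$, $c_0>0$ and a positive $f\in C^2[0,1]$ with $\int_0^1f<1$. Put $\sigma^4=\int_0^1(c_0^2f)^{-2}$. For all large $n$ there is a finite family $\mathcal P_n$ of models with the following properties.*

(i) *The covariates are time-independent and i.i.d. uniform on $\{-c_0,c_0\}$. The density of observed failures is $f$, and $\max_j|\sigma_j-\sigma|\to0$ uniformly over the family.*

(ii) *Assumptions A, X, M and G hold, with $C_g=C(\gamma,f)R$.*

(iii) *There is one relevant covariate. Its coefficient satisfies $\|g_j''\|\le R$ and $\|g_j\|\ge(1-\gamma)\varepsilon_n^*$.*

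(iv) *Every selector $\check S$ satisfies $\min_{\mathsf P\in\mathcal P_n}\mathsf P(\check S=S)\to0$.*

**Remark 1.** Since $\gamma$ is arbitrary, no procedure can satisfy Theorem 2 with a smaller constant in (4). This is a minimax statement. It does not exclude a smaller threshold for a particular correlated design, or when $C_g$ is close to $R$. For any given $C_g$, taking $R$ small in Theorem 3 shows that the order $n^{-4/9}(\log p)^{2/9}$ is optimal.

**Remark 2.** Theorem 2 applies whenever Theorem 3 of [6] does. That theorem assumes $\min_{j\in S}\|g_j\|/r_{pn}\to\infty$, where $r_{pn}=\max\{(pK_n/n)^{1/2},\rho_n\}$. The worst-case approximation error $\rho_n$ of a $K_n$-dimensional space is at least $cK_n^{-2}$, so $r_{pn}\ge c(p/n)^{2/5}$. Since $s\min_{j\in S}\|g_j\|\le C_g$, it follows that $s=o(n^{2/7})$. Assumption RA of [6] also forces $p\le n$. Hence Assumption S(i) holds with $\bar s=n^{2/7}$, and (5) holds.

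The estimator $\hat g$ inherits the asymptotic properties of the oracle estimator. For example, suppose that $sK_n=o(n^{1/2})$, $s=o(K_n^3)$, and the second moment matrices of the relevant covariates have bounded eigenvalues. Theorem 1 of [6], applied to those covariates, gives the $L_2$ rate $(sK_n/n)^{1/2}+K_n^{-2}$.

**Remark 3.** Assumption G and (5) imply $s\le C/\alpha_n$. In case (ii) of Assumption S, Theorem 2 therefore needs no separate restriction on $s$. The white noise boundary in [3, 10] involves $\sqrt{2\log p}+\sqrt{2\log s}$, whereas (5) is free of $s$. The reason is that the coefficients here share the total roughness $R$, so few of them can be hard to detect.

We do not treat $\log p\ge n^{1/5}$ or the index variable model in section 6 of [6]. All results are asymptotic.

## 4. Proofs of Theorems 1–3

Write $\eta=1/\log n$. We shall use the interpolation inequalities
$$\|h'\|\le C(k\|h\|+k^{-1}\|h''\|),\qquad\|h\|_\infty\le C(k^{1/2}\|h\|+k^{-2}\|h''\|_\infty),\qquad k\ge1. \tag{6}$$
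They follow by rescaling the standard case $k=1$ to intervals of length $1/\lceil k\rceil$. Let $\theta_j\in\mathbb R^B$ have entries $B^{1/2}\int_{I_b}g_j$, and put $\Omega_j=\operatorname{diag}(\sigma_{jb}^2)$.

**Lemma 1.** *Under Assumption S,*
$$x_n\prec1,\quad \bar s\prec n,\quad A_n^2BL\prec m,\quad (L/m)^{1/2}\le\mu_n\prec1,\quad (L/m)^{1/2}+\mu_nx_n\prec\alpha_n,$$
*and $L\prec\kappa\prec B$ uniformly in $\kappa\in\mathcal K$. Moreover, $x_n^{9/5}\bar s^{-1/2}\prec\alpha_n$ in case (i), and $(x_n^2/\bar s)^{9/10}\prec\alpha_n$ in case (ii).*

**Lemma 2.** *Under the assumptions of Theorem 1, uniformly in $j$ and $\kappa\in\mathcal K$, we have $0\preceq W\preceq I$ and*
$$\theta_j^\top W\theta_j\ge\|g_j\|^2-\frac{\|g_j'\|^2}{B^2}-\frac{\|g_j''\|^2}{\kappa^4},\qquad\|\Omega_j^{1/2}W\Omega_j^{1/2}\|_F^2\le(1+o(1))\frac{32\kappa\sigma_j^4}{45\pi}.$$

For the pilot estimator put $\Delta=\tilde g-g$ and $q(t)=\Delta(t)^\top\Sigma(t)\Delta(t)$.

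**Proposition 1.** *Under the assumptions of Theorem 1, with probability tending to 1, $\max_b|\hat F_b/F_b-1|\le\eta$ and*
$$\sum_j\|\Delta_j\|\le x_n\log^2n,\qquad\int_0^1q\le\frac{Cx_n^2\log^3n}{\bar s},\qquad\sup_t|\Delta(t)|_1\le Cx_n^{4/5}\log^2n .$$

In Proposition 2 and in the proof of Theorem 1, we condition on a pilot sample with these properties. The groups are then independent, and all bounds are uniform over such pilot samples.

**Proposition 2.** *Under the assumptions of Theorem 1, there are a sequence $\beta_n\prec\alpha_n$, constants $C_1,C_2$, events $\mathcal A_a$ with $\mathsf P(\mathcal A_a^c)\le Cn^{-2}$, and, for each $j$, decompositions $\zeta_a=y_a+e_a$ with the following properties. The objects $\mathcal A_a,y_a,e_a$ depend on group $a$ only. On $\mathcal A_a$,*
$$|y_a-\theta_j|\le\beta_n+C\eta\|g_j\|+C\|g_j'\|/B, \tag{7}$$
$$(1+C_1\eta)\operatorname{diag}(\hat\tau_{ab})_b\preceq\Gamma:=(1+C_2\eta)(1+C_2\|g_j\|_\infty^2)\,\Omega_j/m. \tag{8}$$
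*For every $u\in\mathbb R^B$,*
$$\mathsf E\Big[\mathbf I(\mathcal A_a)\exp\Big\{u^\top e_a-\frac{1+C_1\eta}2\sum_bu_b^2\hat\tau_{ab}\Big\}\Big]\le1. \tag{9}$$

**Proof of Theorem 1.** Let $\mathcal A=\bigcap_a\mathcal A_a$. We first derive two bounds that hold simultaneously for all $j$ and $\kappa$. By (8) and (9),
$$\mathsf E\{\mathbf I(\mathcal A_a)e^{u^\top e_a}\}\le e^{u^\top\Gamma u/2},\qquad\Gamma\preceq CI/m. \tag{10}$$
For $a'\ne a$, condition on group $a'$ and apply Chernoff's bound. On $\mathcal A$, outside an event of probability $2(np)^{-3}$,
$$|y_{a'}^\top We_a|\le C|y_{a'}|(L/m)^{1/2}. \tag{11}$$

Next, for $a\ge2$, consider $E_a=\Gamma^{1/2}W\sum_{a'<a}e_{a'}$. It satisfies $\mathsf E\{\mathbf I(\mathcal A)e^{u^\top E_a}\}\le e^{u^\top Pu/2}$ with $P=(a-1)(\Gamma^{1/2}W\Gamma^{1/2})^2$. Choose $t=c\eta m^2/(a-1)$ so that $tP\preceq\eta I$. Integrating over $u\sim N(0,tI)$, as in [8], gives
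$$\mathsf E\{\mathbf I(\mathcal A)e^{t|E_a|^2/2}\}\le\det(I-tP)^{-1/2}\le\exp\Big\{\frac{t\operatorname{tr}P}{2(1-\eta)}\Big\}.$$
Thus $|E_a|^2\le\operatorname{tr}P/(1-\eta)+6L/t$ on $\mathcal A$, outside an event of probability $(np)^{-3}$.

Put $u_a^\circ=\binom H2^{-1}W\sum_{a'<a}e_{a'}$. Sum the last bound over $a$, and use Lemma 2, $L\prec\kappa$ and $mH/n\to1$. This gives
$$\sum_au_a^{\circ\top}\Gamma u_a^\circ\le d_j^2,\qquad d_j=(1+o(1))(1+C_2\|g_j\|_\infty^2)\frac{8\sigma_j^2}{n}\Big(\frac{\kappa}{45\pi}\Big)^{1/2}, \tag{12}$$
where $d_j$ is nonrandom. Let $\mathcal A^*$ be the part of $\mathcal A$ on which (11) and (12) hold for all indices. Since $\#\mathcal K=O(\log\log n)$, we have $\mathsf P(\mathcal A^*)\to1$.

(i) Let $g_j=0$. On $\mathcal A^*$, (7) and (11) give
$$\Big|U_j(\kappa)-\sum_au_a^\top e_a\Big|\le\beta_n^2+C\beta_n(L/m)^{1/2}\prec\alpha_n^2 . \tag{13}$$
The vector $u_a$ depends only on earlier groups. Applying (9) successively and then Chernoff's bound, we obtain for $x,v>0$
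$$\mathsf P\Big(\mathcal A,\ \sum_au_a^\top e_a>x,\ Q_j(\kappa)\le v\Big)\le\exp\Big\{-\frac{x^2}{2(1+C_1\eta)v}\Big\}.$$

Each subject fails at most once, so $|\zeta_{ab}|\le CA_nB^{1/2}$, and $Q_j(\kappa)\le n^4$ on $\mathcal A$. Put $t_k=n^{-4}(1+\gamma)^k$. Apply the last inequality with $x=(1+\gamma)\sqrt{2\ell t_k}$ and $v=t_{k+1}$, for the $O(\log n)$ indices $k\ge0$ with $t_k\le n^4$. We get
$$\mathsf P\Big(\mathcal A,\ \sum_au_a^\top e_a>(1+\gamma)\sqrt{2\ell\max\{Q_j(\kappa),n^{-4}\}}\Big)\le Ce^{-\ell}\log n=\frac{C}{p\log n}.$$
The sum of these probabilities over $j$ and $\kappa$ tends to zero. Since $\sqrt\ell\,n^{-2}\prec\alpha_n^2$, assertion (i) follows from (3) and (13).

(ii) We may assume $z_j\le\sqrt{2\log n}$, since truncating there changes the claimed bound by at most $s/n$. Fix $j\in S$ and put
$$z_j^*=\sqrt{2\ell}+z_j,\qquad\varepsilon_j=\varepsilon(R_j,\sigma_j,z_j^*),\qquad\kappa_j=(3R_j/\varepsilon_j)^{1/2}.$$
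Definition (4) is equivalent to
$$z_j^*\,\frac{8\sigma_j^2}{n}\Big(\frac{\kappa_j}{45\pi}\Big)^{1/2}=\frac89\varepsilon_j^2 . \tag{14}$$
The bounds on $R_j$ and $z_j$ imply
$$\varepsilon_j^2\ge c\alpha_n^2\log^{-8/9}n,\qquad c\log^{-17/9}n\le\alpha_n^{1/2}\kappa_j\le C.$$
We can therefore choose $\kappa\in\mathcal K\cap[\kappa_j,(1+\gamma)\kappa_j]$.

For this $\kappa$ we have $\|g_j''\|\le\kappa^2\|g_j\|/3$. By (6), $\|g_j'\|\le C\kappa\|g_j\|=o(B\|g_j\|)$. Hence (7) gives $|y_a-\theta_j|=o(\|g_j\|)$ on $\mathcal A^*$. Lemma 2 and (11) now yield
$$U_j(\kappa)\ge\Big(\frac89-o(1)\Big)\|g_j\|^2+\sum_au_a^{\circ\top}e_a .$$
By (8), (12) and the triangle inequality,
$$Q_j(\kappa)^{1/2}\le d_j+Cm^{-1/2}\|g_j\| .$$
Successive use of (10), together with (12), gives
$$\mathsf P\Big(\mathcal A^*,\ \sum_au_a^{\circ\top}e_a<-z_jd_j\Big)\le e^{-z_j^2/2}.$$

Both $(\ell/m)^{1/2}\|g_j\|$ and $\alpha_n^2/\log n$ are $o(\|g_j\|^2)$. So on $\mathcal A^*$, outside the event just bounded, $j$ is selected provided that
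$$\Big(\frac89-o(1)\Big)\|g_j\|^2>(1+\gamma)z_j^*d_j . \tag{15}$$
If $\|g_j\|>\eta$, this holds because $z_j^*d_j\prec1$. If $\|g_j\|\le\eta$, then $\|g_j\|_\infty=o(1)$ by (6). In that case (14) bounds the right side of (15) by $(1+o(1))(1+\gamma)^{3/2}\frac89\varepsilon_j^2$, whereas $\|g_j\|^2\ge(1+\gamma)^2\varepsilon_j^2$. Thus (15) holds for all large $n$. Summing over $j\in S$ and using (i) proves (ii). ∎

**Proof of Theorem 2.** Number the relevant covariates in decreasing order of $\|g_j''\|$, so that $\|g_j''\|\le R/j$. For large $n$, $R/R_j\ge\min(j,R\log^4n)\ge1$. Define $z_j$ by
$$\sqrt{2\ell}+z_j=(1+\gamma)(R/R_j)^{1/4}\sqrt{2\ell}.$$
Then
$$\varepsilon(R_j,\sigma_j,\sqrt{2\ell}+z_j)\le(1+o(1))(1+\gamma)^{4/9}\varepsilon(R,\sigma,\sqrt{2\ell}),$$
so Theorem 1(ii) applies. Since $z_j\ge\gamma(R/R_j)^{1/4}\sqrt{2\ell}$ and $\ell\to\infty$,
$$\sum_{j\in S}e^{-z_j^2/2}\le\sum_{j\ge1}e^{-\gamma^2\ell\sqrt j}+n\,e^{-\gamma^2\ell\sqrt R\log^2n}\to0 .$$
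On $\{\hat S=S\}$, the refitted and oracle estimators coincide by definition. ∎

**Proof of Theorem 3.** *A finite basis.* Let $N$ be odd. The 1-periodic trigonometric polynomials of degree at most $(N+3)/2$ form a space of dimension $N+4$. On it, the $k$th smallest eigenvalue of the form $\|\phi''\|^2$ is at most $(\pi k)^4$. Take an $N$-dimensional subspace on which
$$\int_0^1\phi=\phi(0)=\phi'(0)=\phi''(0)=0,$$
and diagonalize the form there. We obtain orthonormal functions $\phi_1,\dots,\phi_N$ with orthogonal second derivatives. By interlacing, $\|\phi_k''\|^2\le\pi^4(k+4)^4$. Extended by zero outside $[0,1]$, these functions belong to $C^2(\mathbb R)$.

Put $a_k=\{1-(k/N)^4\}^{1/2}$ and
$$s_1=\sum_k a_k^2,\qquad s_2=\sum_k a_k^4,\qquad\nu^2=s_1^{-1}\sum_k a_k^2\|\phi_k''\|^2 .$$
As $N\to\infty$, we have $s_1/N\to4/5$, $s_2/N\to32/45$ and $\limsup\nu^2/(\pi N)^4\le1/9$. We can therefore fix $N=N(\gamma)$ such that
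$$\frac{\nu^{1/2}s_2}{2s_1^2}\le\frac1{1-\gamma}\cdot\frac{5\pi}{9\sqrt3}. \tag{16}$$

*The models.* For an array of signs $\omega=(\omega_{rk})$, let
$$h_\omega(t)=A\sum_{r=0}^{J-1}\sum_{k=1}^N\omega_{rk}a_k\phi_k(Jt-r),\qquad J=\Big\lfloor\Big(\frac R{\nu\varepsilon_n^*}\Big)^{1/2}\Big\rfloor,\qquad A^2=\frac{(1-\gamma)c_0^2\varepsilon_n^{*2}}{s_1\int f^{-2}} .$$
In model $(j,\omega)$ the covariates are as in (i), and censoring occurs at time 1. Given the covariates, the failure time has density $f\pm h_\omega$ on $[0,1]$ when $X_j=\pm c_0$.

With $\bar F(t)=1-\int_0^tf$, the two hazards are $(f\pm h_\omega)/(\bar F\mp\int_0^th_\omega)$. This is a Cox model. Its baseline hazard is their geometric mean, and its only nonzero coefficient is
$$g_j=c_0^{-1}\Big\{\operatorname{artanh}(h_\omega/f)+\operatorname{artanh}\Big(\bar F^{-1}\int_0^th_\omega\Big)\Big\},$$
where $\bar F^{-1}=1/\bar F$.

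We have $A\to0$, $J\to\infty$, $\|h_\omega^{(k)}\|_\infty=O(AJ^k)$ for $k\le2$, and $\int_0^th_\omega=O(A/J)$. Hence, uniformly,
$$c_0g_j=h_\omega/f+o(A),\qquad c_0g_j''=h_\omega''/f+o(AJ^2).$$
The orthogonality relations on each block $(r/J,(r+1)/J]$ and the continuity of $f$ give
$$\|g_j\|^2=(1-\gamma+o(1))\varepsilon_n^{*2},\qquad\|g_j''\|^2=(1-\gamma+o(1))R^2,\qquad\|g_j''\|_\infty\le C(\gamma,f)R .$$
The hazards and survival functions are bounded above and away from zero. The marginal failure density is $f$. The matrix $V(t)$ is diagonal, with entries $c_0^2$ or $c_0^2(1-h_\omega^2/f^2)$. This proves (i)–(iii).

*The likelihood ratio.* The data $(Y_i,\delta_i)_{i\le n}$ have the same law in all models, and we condition on them. Let $\mathsf E_0$ refer to independent uniform signs $X_{ik}/c_0$. Write $\varphi_{i\omega}=\delta_ih_\omega(Y_i)/f(Y_i)$. The conditional likelihood ratio of model $(j,\omega)$, averaged over uniform $\omega$, is
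$$\mathcal L_j=\mathsf E_\omega\prod_i(1+\varphi_{i\omega}X_{ij}/c_0)=\prod_r\mathcal L_{jr}.$$
The factor $\mathcal L_{jr}$ involves only the failures in block $r$. Under $\mathsf E_0$ these factors are independent and have mean one.

Let $\Xi_r$ be the $N\times N$ matrix with entries
$$A^2a_ka_l\sum_i\delta_i(\phi_k\phi_l)(JY_i-r)/f(Y_i)^2 .$$
Put $\vartheta=nA^2/J$, which is of order $(\log^5p/n)^{1/9}\to0$. By Bernstein's inequality, with probability tending to 1 and uniformly in $r$,
$$\Xi_r=\vartheta\{\operatorname{diag}(a_k^2)/f(r/J)+o(1)\}.$$
On this event, (4) and (16) give
$$\frac12\sum_r\|\Xi_r\|_F^2=(1+o(1))\frac{(1-\gamma)^2n^2\varepsilon_n^{*4}s_2}{2J\sigma^4s_1^2}\le2(1-\gamma+o(1))\log p . \tag{17}$$

Let $\omega'$ be an independent copy of $\omega$. With products taken over block $r$,
$$\mathsf E_0\mathcal L_{jr}^2=\mathsf E_{\omega,\omega'}\prod_i(1+\varphi_{i\omega}\varphi_{i\omega'})\le\mathsf E_{\omega,\omega'}e^{\omega_r^\top\Xi_r\omega_r'}=1+\tfrac12\|\Xi_r\|_F^2+O(\vartheta^3).$$
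Bonami's inequality [15, Chapter 9] bounds the squared $L_4$ norm of a multilinear polynomial $\sum_Ic_I\prod_{i\in I}\epsilon_i$ in independent signs by $\sum_I3^{\#I}c_I^2$. Therefore
$$\{\mathsf E_0(\mathcal L_{jr}-1)^4\}^{1/2}\le\mathsf E_{\omega,\omega'}\prod_i(1+3\varphi_{i\omega}\varphi_{i\omega'})-1=O(\vartheta^2).$$

For $y\ge-1$ we have $(1+y)^{1+\gamma}\le1+(1+\gamma)y+\gamma(1+\gamma)y^2/2+C|y|^3$. Apply this with $y=\mathcal L_{jr}-1$. Since $J\vartheta^3=o(\log p)$, (17) yields
$$\mathsf E_0\mathcal L_j^{1+\gamma}\le\exp\Big\{\frac{\gamma(1+\gamma)}4\sum_r\|\Xi_r\|_F^2+CJ\vartheta^3\Big\}\le p^{\gamma(1-\gamma^2)+o(1)}.$$
The conditional success probability of any selector, averaged over $(j,\omega)$, is thus
$$\frac1p\sum_j\mathsf E_0\big[\mathcal L_j\mathbf I(\check S=\{j\})\big]\le\frac1p\mathsf E_0\max_j\mathcal L_j\le\big(p^{-\gamma}\mathsf E_0\mathcal L_1^{1+\gamma}\big)^{1/(1+\gamma)}\to0 .$$
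This proves (iv). ∎

## 5. Technical proofs

**Proof of Lemma 1.** We may ignore powers of $\log n$, and so identify $\ell$ with $L$ and $m$ with $n$. In both cases $L^5\prec n$. The ratios $(L/m)^{1/2}/\alpha_n$ and $L/\kappa$ become $(L^5/n)^{1/18}$ and $(L^5/n)^{2/9}$. Also $\kappa\le n^{2/9}$ and $A_n^2BL\le n^{11/12}$, up to the ignored factors.

In case (i), $\bar s^2L\le n^{7/12}$, and
$$\frac{\mu_nx_n}{\alpha_n}\ \text{ becomes }\ \Big(\frac{\bar s^{72}L^{61}}{n^{26}}\Big)^{1/90},\qquad\frac{x_n^{9/5}}{\bar s^{1/2}\alpha_n}\ \text{ becomes }\ \Big(\frac{\bar s^{423}L^{224}}{n^{124}}\Big)^{1/450}.$$
The numerators are at most $n^{21}$ and $n^{7\cdot423/24}=n^{123.375}$, respectively.

In case (ii), $x_n$ becomes $(L^5/n)^{2/45}$, and $(x_n^2/\bar s)^{9/10}/\alpha_n$ becomes $(L^{85}/n^8)^{1/225}$. Since $85/11<8$, both are polynomially small. The other assertions follow directly from the definitions. ∎

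**Proof of Lemma 2.** Clearly $0\preceq W\preceq I$ and $W\succeq I-\kappa^{-4}D^\top D$. Poincaré's inequality on each $I_b$ gives $|\theta_j|^2\ge\|g_j\|^2-\|g_j'\|^2/B^2$. Moreover,
$$(D\theta_j)_b=B^{5/2}\int_{I_b}\int_0^{1/B}\!\!\int_0^{1/B}g_j''(t+t_1+t_2)\,dt_1dt_2dt .$$
Hence $|D\theta_j|\le\|g_j''\|$ by the Cauchy–Schwarz inequality. This proves the first bound.

Add two rows to $D$ to obtain the circulant second difference matrix $D_c$, and define $W_c$ from $D_c$ in the same way as $W$. The matrices $P=(I+\kappa^{-4}D^\top D)^{-1}$ and $P_c=(I+\kappa^{-4}D_c^\top D_c)^{-1}$ differ by a matrix of rank at most 2 and operator norm at most 1.

We have $W=\chi(P)$ and $W_c=\chi(P_c)$ for the 4-Lipschitz function $\chi(y)=(2-1/y)_+$. If $(\rho_k,o_k)$ and $(\rho_l',o_l')$ are the eigenpairs of $P$ and $P_c$, then
$$\|W-W_c\|_F^2=\sum_{k,l}\{\chi(\rho_k)-\chi(\rho_l')\}^2(o_k^\top o_l')^2\le16\|P-P_c\|_F^2\le32 .$$

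Since $\kappa\to\infty$ and $\kappa/B\to0$,
$$\|W_c\|_F^2=\sum_{k=0}^{B-1}\Big[1-\Big\{\frac{2B\sin(\pi k/B)}\kappa\Big\}^4\Big]_+^2=(1+o(1))\frac\kappa\pi\int_0^1(1-y^4)^2dy,$$
and the integral equals $32/45$. The rows of $W_c$ have equal norms, and $2\sigma_{jb}^2\sigma_{jb'}^2\le\sigma_{jb}^4+\sigma_{jb'}^4$. Hence $\|\Omega_j^{1/2}W_c\Omega_j^{1/2}\|_F^2\le\sigma_j^4\|W_c\|_F^2$. The triangle inequality gives the second bound. ∎

**Proof of Proposition 1.** The assertion on $\hat F_b$ follows from Bernstein's inequality, because $F_b\ge c/B$. Write $\Pi(h)=\sum_j\|h_j\|$. Let $\hat{\mathcal E}(h)$ be the first term of (1) minus its value at $g$, and put $\mathcal E(h)=\mathsf E\hat{\mathcal E}(h)$.

*Curvature.* By Assumption A,
$$\mathcal E(h)=\int_0^1\mathsf E\big[Z_1Z_2(e^{g^\top X_1}+e^{g^\top X_2})\,\mathrm{KL}_t\big]\lambda_0\,dt .$$
Here $\mathrm{KL}_t$ is the Kullback–Leibler divergence between the Bernoulli laws with logits $g^\top(X_1-X_2)$ and $h^\top(X_1-X_2)$ at time $t$. These logits are bounded for $h\in\mathbf G$, so $\mathrm{KL}_t\ge c\{(h-g)^\top(X_1-X_2)\}^2$. Independence and Assumptions M and X give
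$$\mathcal E(h)\ge c\int_0^1(h-g)^\top\Sigma(h-g)\ge c\sum_j\|h_j-g_j\|^2 . \tag{18}$$

*Stochastic error.* Let $r=x_n\log^2n=\bar s\lambda_n\log n$ and $\mathbf G_r=\{h\in\mathbf G:\Pi(h-g)\le r\}$. The logistic loss is 1-Lipschitz. Symmetrization and contraction [13] therefore give
$$\mathsf E\sup_{\mathbf G_r}|\hat{\mathcal E}-\mathcal E|\le4\,\mathsf E\sup_{\mathbf G_r}\Big|\sum_j\int(h_j-g_j)\,d\nu_j\Big| .$$
Here $\nu_j$ puts mass $\epsilon_kX_{kj}^*/n_0$ at $T_k^*$, and the $\epsilon_k$ are independent signs.

Divide $(0,1]$ into $K=\lceil x_n^{-1/2}\rceil\le2n^{1/5}$ equal cells. Let $\nu^*$ be the largest value of $|\nu_j((t_0,t])|$ over all $j$, all cells $(t_0,t_1]$ and all $t\in(t_0,t_1]$. The largest number of pilot failures in a cell has expectation at most $Cn_0/K$. Conditionally on the data, Lévy's and Hoeffding's inequalities apply to the partial sums within each cell. They give
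$$\mathsf E\nu^*\le C\{L/(Kn_0)\}^{1/2}.$$

For a scalar function $\phi$, integration by parts on each cell and (6) yield
$$\Big|\int\phi\,d\nu_j\Big|\le\nu^*(K\|\phi\|+2\|\phi'\|)\le CK\nu^*(\|\phi\|+K^{-2}\|\phi''\|).$$
Now $K^{-2}\le r$ and $(KL/n)^{1/2}\le2x_n/\bar s$. Hence $\mathsf E\sup_{\mathbf G_r}|\hat{\mathcal E}-\mathcal E|\le C\lambda_nr/\sqrt{\log n}$. With probability tending to 1, the supremum is at most $\lambda_nr/8$.

*Localization.* On this event we use the convexity argument of [17]. Let $h=g+\min\{1,r/\Pi(\Delta)\}\Delta\in\mathbf G_r$. By convexity, criterion (1) is no larger at $h$ than at $g$. Using (18), we get
$$\mathcal E(h)+\lambda_n\Pi(h-g)\le2\lambda_n\sum_{j\in S}\|h_j-g_j\|+\frac{\lambda_nr}8\le\frac{\mathcal E(h)}2+Cs\lambda_n^2+\frac{\lambda_nr}8 .$$
Since $s\lambda_n=o(r)$, it follows that $\Pi(h-g)\le r/4$ and $\mathcal E(h)\le\lambda_nr/2$. The first inequality forces $h=\tilde g$. With (18), this proves the first two bounds. The third follows from (6) with $k=x_n^{-2/5}$, summed over $j$. ∎

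**Proof of Proposition 2.** Fix a group $a$; all sums over $i$ refer to it. Let $\Lambda=\sum_i\Lambda_i$. Define $w_i^0$ like $w_i$, with $g$ in place of $\tilde g$. Then $d\Lambda_i=w_i^0d\Lambda$. By Proposition 1 and Lemma 1, uniformly on the risk sets,
$$w_i^0/w_i=\exp\{O(|\Delta(t)|_1)\}=1+o(\eta). \tag{19}$$

*Good times.* Call $t$ good if the following three conditions hold:

(a) $|\Lambda'(t)/\{mf(t)\}-1|\le\eta$, where $\Lambda'$ is the total intensity;

(b) $m^{-1}\sum_i[\Delta(t)^\top\{X_i(t)-\mathsf EX(t)\}]^2\le C\{q(t)+L/m\}$;

(c) for every $j$, (2) is feasible and $\sum_iw_i\psi_{ij}^2\le(1+\eta)v_j(t)$.

We claim that each fixed $t$ is bad with probability at most $n^{-4}$. Conditions (a) and (b) follow from Bernstein's inequality.

For (c), let $\psi^\circ(X)$ be the $j$th entry of $V(t)^{-1}\{X-\bar x(t)\}$. Then
$$\mathsf E_t\psi^\circ=0,\qquad\mathsf E_t(\psi^\circ X)=\iota_j,\qquad\mathsf E_t(\psi^\circ)^2=v_j(t).$$
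Let $\psi^*$ be $\psi^\circ$ clipped to $[-A_n/2,A_n/2]$. The quantity $\mathsf E_t|\psi^*-\psi^\circ|$ is at most $C/A_n$ in case (i) and is zero in case (ii).

Apply Bernstein's inequality to the numerator and denominator of $\sum_iw_i^0h(X_i)$. For $h=X_k$, $\psi^*$ and $\psi^*X_k$, this weighted mean differs from $\mathsf E_th$ by at most $C(L/m)^{1/2}$. For $h=(\psi^*)^2$ the difference is at most $CA_n(L/m)^{1/2}$. Here we used $A_n^2L\le m$. For large $C$, these bounds hold for all $j,k$ outside an event of probability $n^{-5}$. By (19) and Lemma 1, the vector
$$\psi_i=\frac{w_i^0}{w_i}\Big\{\psi^*(X_i)-\sum_kw_k^0\psi^*(X_k)\Big\}$$
then satisfies (2) and the bound in (c). This proves the claim.

By Fubini's theorem, the set of bad times has expected length at most $n^{-4}$. Its indicator is predictable, so the expected number of failures at bad times is at most $Cn^{-3}$. This step needs no regularity of the covariate paths.

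*Bias at good times.* Put
$$b_j(t)=\sum_iw_i^0\xi_{ij}-g_j(t),\qquad h_i=-\Delta^\top\Big(X_i-\sum_kw_kX_k\Big).$$
We have $w_i^0=w_ie^{h_i}/\sum_kw_ke^{h_k}$, $\sum_iw_ih_i=0$ and $|h_i|\le C|\Delta|_1$. By (2),
$$\sum_iw_i\psi_{ij}=0,\qquad\sum_iw_i\psi_{ij}h_i=-\Delta_j+O(\mu_n|\Delta|_1).$$
Expanding the exponentials, we obtain
$$|b_j(t)|\le C\mu_n|\Delta(t)|_1+C\sum_iw_i(1+|\psi_{ij}|)h_i^2 . \tag{20}$$
Condition (a) implies $w_i\le C/m$, and then (b) gives $\sum_iw_ih_i^2\le C\{q(t)+L/m\}$.

In case (i), the Cauchy–Schwarz inequality and (c) bound (20) by $C|\Delta(t)|_1\{\mu_n+q(t)^{1/2}\}$. By Proposition 1, the $L_2$ norm of this function is at most
$$C(\mu_nx_n+x_n^{9/5}\bar s^{-1/2})\log^4n .$$

In case (ii), (20) is at most $C\mu_n|\Delta(t)|_1+CA_n\{q(t)+L/m\}$. By (6) and the two eigenvalue bounds,
$$\sup_t q(t)\le C\sum_j\|\Delta_j\|_\infty^2\le C\Big(k\int_0^1q+k^{-4}\Big).$$
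The choice $k=(x_n^2/\bar s)^{-1/5}$ gives $\|q\|\le C(x_n^2/\bar s)^{9/10}\log^3n$.

Let $G(t)$ be the indicator that $t$ is good. In both cases, Lemma 1 shows that $\max_j\|Gb_j\|$ is bounded by a nonrandom sequence that is $\prec\alpha_n$.

*The decomposition.* Define
$$e_{ab}=c_b\sum_i\int_{I_b}G\xi_{ij}\,dM_i,\qquad\tau_{ab}=c_b^2\int_{I_b}G\sum_iw_i^0\xi_{ij}^2\,d\Lambda,\qquad y_a=\zeta_a-e_a .$$
The martingale defining $e_{ab}$ has predictable variation $\tau_{ab}$. Its jumps are bounded by $J_n=CA_nB^{1/2}/m$.

At good times,
$$\sum_iw_i^0\xi_{ij}^2=(1+o(\eta))\Big(\tilde g_j^2+\sum_iw_i\psi_{ij}^2\Big).$$
This is at least $c$, because $\sum_iw_i\psi_{ij}X_{ij}\ge1-\mu_n$ and $X_{ij}$ is bounded. By (c), it is at most $(1+C\eta)(1+C\|g_j\|_\infty^2)v_j$. With (a), we therefore always have
$$\tau_{ab}\le(1+C\eta)(1+C\|g_j\|_\infty^2)\sigma_{jb}^2/m . \tag{21}$$

Let $\mathcal A_a$ be the event that no failure occurs at a bad time, that the bad times have length at most $1/n$, and that for all $j$ and $b$
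$$|e_{ab}|\le C(L/m)^{1/2},\qquad|\hat\tau_{ab}-\tau_{ab}|\le\eta/m . \tag{22}$$
A martingale with jumps bounded by $J$ and predictable variation at most $v$ exceeds $C(\sqrt{vx}+Jx)$ in absolute value with probability at most $2e^{-x}$; see [16]. Apply this with $x=3L$ to $e_{ab}$ and to $c_b^2\sum_i\int_{I_b}G\xi_{ij}^2dM_i$. The latter has jumps at most $J_n^2$ and variation at most $CJ_n^2/m$. It equals $\hat\tau_{ab}-\tau_{ab}$ when no failure occurs at a bad time. Since $A_n^2BL\prec m$, we obtain $\mathsf P(\mathcal A_a^c)\le Cn^{-2}$.

On $\mathcal A_a$ we have $\tau_{ab}\ge c/m$, so $\hat\tau_{ab}=(1+O(\eta))\tau_{ab}$. Together with (21), this gives (8) for any fixed $C_1$ and sufficiently large $C_2$.

Also on $\mathcal A_a$,
$$y_{ab}=c_b\int_{I_b}G(g_j+b_j)\,d\Lambda,\qquad c_b\int_{I_b}G\,d\Lambda=(1+O(\eta))B^{-1/2}.$$
The oscillation of $g_j$ on $I_b$ is at most $\int_{I_b}|g_j'|$. Therefore
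$$|y_{ab}-\theta_{jb}|\le C\eta|\theta_{jb}|+CB^{-1/2}\int_{I_b}|g_j'|+CB^{1/2}\int_{I_b}G|b_j| .$$
Summing squares over $b$ and using the Cauchy–Schwarz inequality proves (7).

*The exponential bound.* Fix $u\in\mathbb R^B$. If $|u_b|>\eta/J_n$, then on $\mathcal A_a$
$$|u_b|\tau_{ab}\ge\frac{c\eta}{A_nB^{1/2}}\ge2|e_{ab}|$$
by (22) and Lemma 1. For these $b$ we have $u_be_{ab}-u_b^2\tau_{ab}/2\le0$.

The sum of $u_be_{ab}$ over the remaining $b$ has the form $\sum_i\int k_i\,dM_i$, with predictable $|k_i|\le\eta$. The process
$$\exp\Big\{\sum_i\int_0^tk_i\,dM_i-\sum_i\int_0^t(e^{k_i}-1-k_i)\,d\Lambda_i\Big\}$$
is a nonnegative local martingale, so its expectation is at most one. Since $e^k-1-k\le(1+\eta)k^2/2$ for $|k|\le\eta$, the two cases together give
$$\mathsf E\Big[\mathbf I(\mathcal A_a)\exp\Big\{u^\top e_a-\frac{1+\eta}2\sum_bu_b^2\tau_{ab}\Big\}\Big]\le1 .$$
Finally, $\tau_{ab}\le(1+C\eta)\hat\tau_{ab}$ on $\mathcal A_a$, which gives (9). ∎

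## References

[1] S. Athey, G. W. Imbens, S. Wager, Approximate residual balancing: debiased inference of average treatment effects in high dimensions, J. R. Statist. Soc. B 80 (2018) 597–623.

[2] J. Bradic, J. Fan, J. Jiang, Regularization for Cox's proportional hazards model with NP-dimensionality, Ann. Statist. 39 (2011) 3092–3120.

[3] C. Butucea, N. Stepanova, Adaptive variable selection in nonparametric sparse additive models, Electron. J. Statist. 11 (2017) 2321–2357.

[4] M. S. Ermakov, Minimax detection of a signal in a Gaussian white noise, Theory Probab. Appl. 35 (1990) 667–679.

[5] P. M. Grambsch, T. M. Therneau, Proportional hazards tests and diagnostics based on weighted residuals, Biometrika 81 (1994) 515–526.

[6] T. Honda, W. K. Härdle, Variable selection in Cox regression models with varying coefficients, SFB 649 Discussion Paper 2012-061, 2012.

[7] T. Honda, R. Yabe, Variable selection and structure identification for varying coefficient Cox models, J. Multivariate Anal. 161 (2017) 103–122.

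[8] D. Hsu, S. M. Kakade, T. Zhang, A tail inequality for quadratic forms of subgaussian random vectors, Electron. Commun. Probab. 17 (2012), no. 52.

[9] J. Huang, T. Sun, Z. Ying, Y. Yu, C.-H. Zhang, Oracle inequalities for the lasso in the Cox model, Ann. Statist. 41 (2013) 1142–1165.

[10] Yu. I. Ingster, N. A. Stepanova, Adaptive variable selection in nonparametric sparse regression, J. Math. Sci. 199 (2014) 184–201.

[11] Yu. I. Ingster, I. A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, New York, 2003.

[12] A. Javanmard, A. Montanari, Confidence intervals and hypothesis testing for high-dimensional regression, J. Mach. Learn. Res. 15 (2014) 2869–2909.

[13] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[14] H. Lian, P. Lai, H. Liang, Partially linear structure selection in Cox models with varying coefficients, Biometrics 69 (2013) 348–357.

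[15] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, New York, 2014.

[16] S. van de Geer, Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes, Ann. Statist. 23 (1995) 1779–1801.

[17] S. van de Geer, High-dimensional generalized linear models and the lasso, Ann. Statist. 36 (2008) 614–645.

[18] W. Xiao, W. Lu, H. H. Zhang, Joint structure selection and estimation in the time-varying coefficient Cox model, Statistica Sinica 26 (2016) 547–567.

[19] J. Yan, J. Huang, Model selection for Cox models with time-varying coefficients, Biometrics 68 (2012) 419–428.

[20] Y. Yu, J. Bradic, R. J. Samworth, Confidence intervals for high-dimensional Cox models, Statistica Sinica 31 (2021) 243–267.
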